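\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Ep}{\mathbb{E}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\Risk}{\mathscr{R}_n}
\newcommand{\Mfin}{\mathcal{M}_{\mathrm{fin}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Id}{Id}
\renewcommand{\hat}{\widehat}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Short proofs of the risk bounds for $\gamma$-smooth optimal transport maps, and a corrected minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ponnoprat and Imaizumi stated lower and upper bounds of order $n^{-2/(2+\alpha)}$, up to logarithms, for estimating a $\gamma$-smooth optimal transport map in infinite dimensions, where $\alpha\le1$ is an inverse smoothness index. We give short proofs of stronger forms of both bounds. The lower bound compares two hypotheses. The upper bound uses a modified Legendre transform and two variance computations, with no covering numbers or concentration inequalities. The two bounds concern different classes of source measures, and the claim that they match on a single class is false. The minimax rate is $n^{-1/2}$ if the Poincar\'e constant of the source measure is unrestricted. If that constant is at most a fixed $K\ge60$, the rate is $n^{-2/(2+\alpha_*)+o(1)}$ with $\alpha_*=\alpha/(1+2\alpha)$.
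\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Let $P$ and $Q$ be probability measures on a Borel set $\Omega\subset[0,1]^\infty$ that is bounded in $\ell^2$. Let $T_0$ be the optimal transport map (OT map) from $P$ to $Q$ for the quadratic cost. We wish to estimate $T_0$ from independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$. For a set $\mathcal G$ of pairs $(P,T_0)$, the \emph{minimax risk} is
\[
 \Risk(\mathcal G)=\inf_{\hat T}\sup_{(P,T_0)\in\mathcal G}\Ep\int\|\hat T(x)-T_0(x)\|^2\,dP(x).
\]

Ponnoprat and Imaizumi \cite{PI} proposed to obtain polynomial rates for this problem by requiring the Kantorovich potential to be $\gamma$-smooth, so that it becomes smoother along later coordinates. Their main theorem \cite[Corollary 10]{PI} concerns mixed and anisotropic smoothness with inverse smoothness index $\alpha\le1$. It combines two statements:
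\begin{itemize}
\item[(L)] the risk is $\gtrsim n^{-2/(2+\alpha)}$ over Gaussian-regular $P$ \cite[Theorem 4]{PI};
\item[(U)] the risk is $\lesssim n^{-2/(2+\alpha)}(\log n)^2$ if $P$ also satisfies a Poincar\'e inequality with a fixed constant \cite[Theorem 7]{PI}.
\end{itemize}
It concludes that $n^{-2/(2+\alpha)}$ is the minimax rate up to logarithms. The argument for (L) uses a Varshamov--Gilbert packing and Jacobian determinants in growing dimension. The argument for (U) uses truncation, localization, stability of convex conjugates, covering numbers, chaining and Talagrand's inequality.

\subsection{Our result}
We prove (L) and (U) by elementary means. Write $\mM$ for the model in (L), and $\mM_K$ for its subset on which $P$ has Poincar\'e constant at most $K$.

\begin{theorem}[Informal version of Theorems \ref{thm:lower} and \ref{thm:upper}]\label{thm:informal}
For mixed or anisotropic smoothness with $\alpha<2$,
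\[
 \Risk(\mM)\asymp n^{-1/2}
 \qquad\text{and}\qquad
 \Risk(\mM_K)\lesssim n^{-2/(2+r)}\quad\text{for every } r>\frac{\alpha}{1+\alpha}.
\]
\end{theorem}

The first statement implies (L), because $n^{-1/2}\ge n^{-2/(2+\alpha)}$. The second, with $r=\alpha$, is (U) without the logarithms.

Each proof rests on one observation. For the lower bound, averaging a measure along the orbits of a map $T$ makes it almost invariant, so the data cannot tell $T$ from the identity. For the upper bound, we add a squared residual to the Legendre transform. Evaluating this transform at the unobserved points $T_0^{-1}(Y_i)$ removes every conjugate from the analysis, and leaves two sample means in a Hilbert space.

We do not prove the concluding claim of \cite[Corollary 10]{PI}, that $n^{-2/(2+\alpha)}$ is the minimax rate, because Theorem \ref{thm:informal} shows that it is false. The rate is slower on $\mM$ and faster on $\mM_K$. Appendix \ref{sec:sharp} finds the correct exponent on $\mM_K$; the proofs of (L) and (U) do not depend on it. Table \ref{tab:rates} collects the results.

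\begin{table}[htbp]
\centering
\begin{tabular}{l|c|c|c}
Model & Stated in \cite{PI} & Sections \ref{sec:lower} and \ref{sec:upper} & Appendix \ref{sec:sharp}\\ \hline
$\mM$ & $\gtrsim n^{-2/(2+\alpha)}$ & $\asymp n^{-1/2}$ & --\\
$\mM_K$ & $\lesssim n^{-2/(2+\alpha)}(\log n)^2$ & $\lesssim n^{-2/(2+r)}$ & $n^{-2/(2+\alpha_*)+o(1)}$
\end{tabular}
\medskip
\caption{Bounds on the minimax risk. Here $r>\alpha/(1+\alpha)$ is arbitrary and $\alpha_*=\alpha/(1+2\alpha)$. The last column assumes $K\ge60$.}
\label{tab:rates}
\end{table}

\subsection{Related work}\leavevmode

\textbf{OT map estimation.}
The semi-dual estimator and its quadratic growth bound are due to H\"utter and Rigollet \cite{HR}. Divol, Niles-Weed and Pooladian \cite{DNP} assume only a Poincar\'e inequality for $P$. They obtain the upper bound $n^{-2/(2+r)}$, up to logarithms, for potentials on $\mathbb R^d$ with entropy exponent $r<2$, and they treat balls of reproducing kernel Hilbert spaces. The proof of (U) in \cite{PI} follows their method, and the exponent in Appendix \ref{sec:sharp} is the one their bound suggests. Without a Poincar\'e inequality, Vacher and Vialard \cite{VV} obtain the upper bound $n^{-1/2}$, up to a logarithm, for finite classes.

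Two arguments are close to ours. Muzellec et al.\ \cite{MVBVR} use Hilbert norms and interpolation in place of chaining, for Sobolev potentials and densities bounded below. Balakrishnan and Manole \cite{BM} study the growth of the estimated semi-dual, with no regularity assumption on the fitted potential.

A later version \cite{PIrev} of \cite{PI} changes both the model and the exponent. It uses a cosine basis, a different norm, and bounds on the marginal densities, and it also allows $\alpha<2$. That is a different theorem, which we do not reprove.

\textbf{Borrowed techniques.}
The trace in Step III of Section \ref{sec:upper} is the effective dimension from kernel ridge regression \cite{Zhang,CDV}, and we use it in the standard way. The squared residual in our transform is modelled on the co-coercivity inequality for smooth convex functions; see \cite{THG}. Averaging along orbits is the Krylov--Bogolyubov construction from ergodic theory. The reductions to testing are those of Le Cam and Assouad \cite[Chapter 2]{Tsy}.

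\subsection{Notation}
We write $\|\cdot\|$ for the $\ell^2$ norm of a vector and the Hilbert--Schmidt norm of a Hessian. The order on self-adjoint operators is $\preceq$, the push-forward of $P$ by $T$ is $T_\#P$, and $\KL$ is the Kullback--Leibler divergence. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $C$ refer to constants that do not depend on $n$ or on the pair $(P,T_0)$ in the model under discussion.

\section{Problem setting}\label{sec:setup}

A probability measure $P$ on $\ell^2$ is \emph{Gaussian-regular} if it vanishes on each Borel set that is null for all nondegenerate Gaussian measures. It has \emph{Poincar\'e constant at most $K$} if
\begin{equation}\label{eq:poincare}
 \Var_P(f)\le K\int\|\nabla f\|^2\,dP\qquad\text{for all } f\in C^1(\ell^2)\cap L^2(P).
\end{equation}
By the Efron--Stein inequality, a countable product of measures satisfying \eqref{eq:poincare} satisfies it with the same $K$.

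A lower bound requires $\Omega$ not to be too small; the argument in \cite{PI} uses the cubes $[0,1]^d$. For our lower bounds only, we assume that $\Omega$ \emph{contains a box} $\prod_{i\ge1}I_i$ of closed intervals of positive length. The next lemma lets us work with finitely many coordinates.

\begin{lemma}\label{lem:box}
\textup{(a)} A probability measure on an interval of length at most $1$, with density at least $\rho$, has Poincar\'e constant at most $1/\rho$.

\textup{(b)} There are probability measures $\nu_i$ on $I_i$, with Poincar\'e constant at most $1$, such that $\mu\otimes\bigotimes_{i>d}\nu_i$ is Gaussian-regular whenever $\mu$ is an absolutely continuous probability measure on $I_1\times\dots\times I_d$.
\end{lemma}

\begin{proof}
Let $p$ be a density on an interval of length at most $1$ with midpoint $m$. By Cauchy--Schwarz,
\[
 \Var_p(f)\le\int(f(x)-f(m))^2p(x)\,dx\le\int\!\!\int_{[m,x]}f'(t)^2\,dt\,p(x)\,dx .
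\]
This gives (a). It also gives the constant $1$ if $p$ decreases away from $m$, since then $p(x)\le p(t)$.

For (b), take a normal law centred at the midpoint of $I_i$, with variance at most $4^{-i}$ and mass at least $1-4^{-i}$ on $I_i$. Let $\nu_i$ be this law conditioned on $I_i$. The product of the normal laws is a nondegenerate Gaussian measure on $\ell^2$ that gives the box positive mass. Hence $\mu\otimes\bigotimes_{i>d}\nu_i$ is absolutely continuous with respect to it.
\end{proof}

\section{Function space for potentials and maps}\label{sec:space}

\subsection{$\gamma$-smooth potentials}
We recall the spaces used in \cite{PI}, which go back to \cite{OS}. On the real line put $\psi_0=1$, $\psi_j(t)=\sqrt2\sin(2\pi jt)$ and $\psi_{-j}(t)=\sqrt2\cos(2\pi jt)$ for $j\ge1$. For a finitely supported integer sequence $l$, put $\psi_l(x)=\prod_i\psi_{l_i}(x_i)$. A \emph{scale} is a nonzero, finitely supported sequence $s$ of nonnegative integers. Write $|s|=\sum_is_i$ and
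\[
 B_s=\{l:\lfloor2^{s_i-1}\rfloor\le|l_i|<2^{s_i}\text{ for all }i\}.
\]
A \emph{smoothness map} is a positive function $\gamma$ of the scale. Its \emph{inverse smoothness index} is $\alpha=\sup_s|s|/\gamma(s)$. Since $\#B_s=2^{|s|}$ and $\sum_i(2^{s_i}-1)\le2^{|s|}$, we have
\begin{equation}\label{eq:count}
 \#B_s\le2^{\alpha\gamma(s)}\qquad\text{and}\qquad\|l\|\le2^{\alpha\gamma(s)}\quad(l\in B_s).
\end{equation}
We call $\gamma$ \emph{admissible} if $\alpha<2$ and, for some $0<a_1\le a_2\le\cdots$ with $a_i\gtrsim i^q$ and $q>0$, it is
\[
 \text{\emph{mixed}: }\gamma(s)=\sum_ia_is_i,\quad\alpha=\frac1{a_1};
 \qquad\text{or \emph{anisotropic}: }\gamma(s)=\max_ia_is_i,\quad\alpha=\sum_i\frac1{a_i}.
\]
These are the hypotheses of \cite[Theorem 7]{PI}, with $\alpha\le1$ relaxed to $\alpha<2$.

For $l\in B_s$ let $\zeta_l=2^{-(1+2\alpha)\gamma(s)}\psi_l$. For a square-summable family $\theta=(\theta_l)_{l\ne0}$ define
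\[
 f_\theta=\sum_l\theta_l\zeta_l,\qquad\varphi_\theta=\tfrac12\|\cdot\|^2-f_\theta,\qquad T_\theta=\nabla\varphi_\theta=\Id-\nabla f_\theta .
\]
The norm $\|f_\theta\|_{H^{\gamma+2}}$ of \cite{PI} is exactly $\|\theta\|$, and additive constants in a potential play no role. Fix $\eta\in(0,1)$. Let $\mF^\gamma$ consist of the maps $T_\theta$ with $\|\theta\|\le1$ whose potential is $\eta$-strongly convex on $\Omega$:
\begin{equation}\label{eq:convex}
 \varphi_\theta(x)\ge\varphi_\theta(z)+\langle T_\theta(z),x-z\rangle+\tfrac\eta2\|x-z\|^2\qquad(x,z\in\Omega).
\end{equation}
The model $\mM$ consists of the pairs $(P,T_0)$ such that $T_0\in\mF^\gamma$, $P$ is Gaussian-regular, and both $P$ and $Q=(T_0)_\#P$ are concentrated on $\Omega$. Let $\mM_K\subset\mM$ be the set of pairs satisfying \eqref{eq:poincare}, and let $\Mfin=\bigcup_{K<\infty}\mM_K$.

\begin{remark}[Conventions]\label{rem:conv}
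(i) In \cite{PI}, strong convexity is introduced as strong monotonicity on the support of $P$, and is used in the proofs in the form \eqref{eq:convex} on the whole cube. The two forms agree on convex sets. If \eqref{eq:convex} is assumed only on the support of $P$, our upper bound holds with the supremum in \eqref{eq:dagger} taken over that support, as it is in the estimator of \cite{PI}.

(ii) The class in \cite{PI} also requires $\|\nabla\varphi_\theta\|_{\bar H^\gamma}\le1$. The square of this norm sums the squared Fourier coefficients of all components, with weight $2^{2\gamma(s)}$ on $B_s$. Read literally, this leaves the class empty, because the identity makes the sum infinite. We read it as a condition on $\nabla f_\theta$, and our results hold with or without it. Indeed, the upper bounds do not use it. The lower bounds use only $\|\theta\|\le1/(2\pi)$, and \eqref{eq:count} gives $\|\nabla f_\theta\|_{\bar H^\gamma}\le2\pi\|\theta\|$.
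\end{remark}

\subsection{Size of the basis}
The following lemma is all that the upper bound needs to know about $\gamma$.

\begin{lemma}\label{lem:basis}
Let $\gamma$ be admissible. Then $\sum_s2^{-t\gamma(s)}<\infty$ for every $t>0$. Moreover, for $k=0,1,2$ and all $x\in\ell^2$,
\begin{equation}\label{eq:block}
 \sum_{l\in B_s}\|\nabla^k\zeta_l(x)\|^2\le(2\pi)^{2k}\,2^{-(2+(3-2k)\alpha)\gamma(s)} .
\end{equation}
\end{lemma}

\begin{proof}
In the mixed case the series is at most $\prod_i(1-2^{-ta_i})^{-1}<\infty$. In the anisotropic case,
\[
 \log\#\{s:\gamma(s)\le J\}\le\sum_i\log(1+J/a_i)=o(J)
\]
by dominated convergence, because $\sum_i1/a_i<\infty$. So the series converges again.

For $j\ge1$, the squares of the $m$th derivatives of $\psi_j$ and $\psi_{-j}$ add up to the constant $2(2\pi j)^{2m}$. Multiplying over coordinates gives
\[
 \sum_{l\in B_s}\|\nabla^k\psi_l(x)\|^2=\sum_{l\in B_s}(2\pi\|l\|)^{2k}.
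\]
Now \eqref{eq:block} follows from \eqref{eq:count}.
\end{proof}

Since $\alpha<2$, the right side of \eqref{eq:block} is summable in $s$. Let $\kappa^2$ bound the three sums. By Cauchy--Schwarz, the series for $f_\theta$ and its first two derivatives converge uniformly. Thus $f_\theta\in C^2(\ell^2)$ and
\begin{equation}\label{eq:kappa}
 \|\nabla^kf_\theta(x)\|\le\kappa\|\theta\|\qquad(k=0,1,2).
\end{equation}
In particular, $T_\theta$ is $(1+\kappa)$-Lipschitz when $\|\theta\|\le1$.

\section{Lower bound on the minimax risk}\label{sec:lower}

\subsection{Statement}

\begin{theorem}\label{thm:lower}
Let $\gamma$ be any smoothness map with $\alpha<\infty$, and let $\Omega$ contain a box. Then
\[
 \Risk(\mM)\ge\Risk(\Mfin)\gtrsim n^{-1/2}.
\]
In particular, \textup{(L)} holds whenever $\alpha\le2$.
\end{theorem}

\subsection{Proof}\leavevmode

\textbf{Strategy.}
We find one source $P$ and two maps $T,T'$ with $n\KL(T_\#P\,\|\,T'_\#P)\le1/4$. By Pinsker's inequality, the minimum of the two laws of the data then has mass at least $1/2$. Integrate $\|\hat T-T\|^2+\|\hat T-T'\|^2\ge\frac12\|T-T'\|^2$ against this minimum. For every estimator and every Borel set $U$, we get
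\begin{equation}\label{eq:lecam}
 \Ep_T\int_U\|\hat T-T\|^2dP+\Ep_{T'}\int_U\|\hat T-T'\|^2dP\ge\frac14\int_U\|T-T'\|^2dP .
\end{equation}
The source comes from the following lemma.

\begin{lemma}[Averaging along orbits]\label{lem:orbit}
Let $\sigma$ be a bimeasurable bijection of a space with a probability measure $\nu$, and let $0<\epsilon\le1$. The probability measure
\[
 \mu=\sum_{k\in\mathbb Z}p_k\,(\sigma^k)_\#\nu,\qquad p_k=\tanh(\epsilon/2)\,e^{-\epsilon|k|},
\]
satisfies $\mu\ge\frac\epsilon4\nu$ and $\KL(\sigma_\#\mu\,\|\,\mu)\le4\epsilon^2$.
\end{lemma}

\begin{proof}
The first claim holds because $p_0\ge\epsilon/4$. Pushing forward by $\sigma$ replaces $p_k$ by $p_{k-1}$, so $e^{-\epsilon}\mu\le\sigma_\#\mu\le e^\epsilon\mu$. The $\chi^2$-divergence, which dominates $\KL$, is therefore at most $(e^\epsilon-1)^2\le4\epsilon^2$.
\end{proof}

\textbf{Construction.}
Shrink $I_1$ to an interval $[j/m,(j+1)/m]$ with integers $j,m$. The potential $b\cos(2\pi mx_1)$ is a multiple of one basis function, and its map is
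\[
 T(x)=(\sigma(x_1),x_2,x_3,\dots),\qquad\sigma(t)=t+2\pi mb\sin(2\pi mt).
\]
Fix $b>0$, independently of $n$, so small that $\|\theta\|\le1/(2\pi)$ and $\sigma'\ge\eta$. Then $T$ and $\Id$ belong to $\mF^\gamma$, and $\sigma$ is a diffeomorphism of $I_1$.

Apply Lemma \ref{lem:orbit} with $\nu$ uniform on $I_1$ and $\epsilon=1/(4\sqrt n)$, and put $P=\mu\otimes\bigotimes_{i>1}\nu_i$. By Lemma \ref{lem:box}, $P$ is Gaussian-regular and has Poincar\'e constant at most $4/\epsilon$. Hence $(P,T)$ and $(P,\Id)$ belong to $\Mfin$. Moreover,
\[
 n\KL(T_\#P\,\|\,P)\le4n\epsilon^2=\frac14,
 \qquad
 \int\|T-\Id\|^2dP\ge\frac\epsilon4\int(\sigma(t)-t)^2\,d\nu(t)\gtrsim n^{-1/2}.
\]
Inequality \eqref{eq:lecam} with $T'=\Id$ and $U=\Omega$ proves Theorem \ref{thm:lower}. \qed

\section{Upper bound on the minimax risk}\label{sec:upper}

\subsection{Construction of the estimator}
Let $c=\eta/(2(1+\kappa)^2)$. We replace the Legendre transform of $\varphi_\theta$ by
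\begin{equation}\label{eq:dagger}
 \varphi_\theta^\dagger(y)=\sup_{x\in\Omega}\big\{\langle x,y\rangle-\varphi_\theta(x)+c\|y-T_\theta(x)\|^2\big\},
\end{equation}
and consider the semi-dual objective
\[
 S_n(\theta)=\frac1n\sum_{i=1}^n\big(\varphi_\theta(X_i)+\varphi_\theta^\dagger(Y_i)\big).
\]
Let $\hat\theta$ minimize $S_n$ over $\|\theta\|\le1$ to within $1/n$, and put $\hat T=T_{\hat\theta}$. By \eqref{eq:kappa}, $S_n$ is continuous in $\theta$ and in the data. The first suitable term of a fixed dense sequence is therefore a measurable choice of $\hat\theta$. The candidate potentials need not be convex, and the estimator does not depend on $K$.

\subsection{Statement}

\begin{theorem}\label{thm:upper}
Let $\gamma$ be admissible, and let $L=\int\|\hat T-T_0\|^2dP$.
\begin{enumerate}
\item[(a)] Uniformly on $\mM_K$, we have $\Ep L\lesssim n^{-2/(2+r)}$ for every $r>\alpha/(1+\alpha)$.
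\item[(b)] Uniformly on $\mM$, we have $\Ep L\lesssim n^{-1/2}$.
\end{enumerate}
In particular, \textup{(U)} holds, and without its logarithmic factor.
\end{theorem}

\subsection{Proof}
Write $T_0=T_{\theta_0}$ and $u=\hat\theta-\theta_0$, so that $\|u\|\le2$. We may suppose that $Y_i=T_0(Z_i)$, where $X_1,\dots,X_n,Z_1,\dots,Z_n$ are independent with law $P$. Define a positive operator $G(x)$ on the coefficient space by $\langle v,G(x)v\rangle=\|\nabla f_v(x)\|^2$. Its trace is $\sum_l\|\nabla\zeta_l(x)\|^2\le\kappa^2$. With $\zeta=(\zeta_l)_l$, put
\[
 A=\Ep\,G(Z_1),\qquad A_n=\frac1n\sum_{i=1}^nG(Z_i),\qquad\xi=\frac1n\sum_{i=1}^n\big(\zeta(X_i)-\zeta(Z_i)\big).
\]
Then $L=\langle u,Au\rangle$.

\textbf{Step I: a basic inequality.}
Taking $x=Z_i$ in \eqref{eq:dagger} gives
\[
 \varphi_{\hat\theta}^\dagger(Y_i)\ge\langle Z_i,Y_i\rangle-\varphi_{\hat\theta}(Z_i)+c\|\nabla f_u(Z_i)\|^2 .
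\]
The choice of $c$ ensures that $c\|Y_i-T_0(x)\|^2\le\frac\eta2\|Z_i-x\|^2$ for all $x$. So \eqref{eq:convex} with $z=Z_i$ gives
\[
 \varphi_{\theta_0}^\dagger(Y_i)\le\langle Z_i,Y_i\rangle-\varphi_{\theta_0}(Z_i).
\]
Insert both bounds into $S_n(\hat\theta)\le S_n(\theta_0)+1/n$. Since $\varphi_{\theta_0}-\varphi_{\hat\theta}=f_u=\langle u,\zeta\rangle$, we obtain
\begin{equation}\label{eq:basic}
 c\langle u,A_nu\rangle\le\langle u,\xi\rangle+\frac1n .
\end{equation}
Equivalently,
\begin{equation}\label{eq:V}
 L\le\langle u,V\rangle+\frac1{cn},\qquad\text{where }V=c^{-1}\xi+(A-A_n)u .
\end{equation}

\textbf{Step II: two variances.}
Fix a deterministic vector $v$. Independence and $G^2\preceq\kappa^2G$ give
\[
 \Ep\langle v,\xi\rangle^2=\frac2n\Var_P(f_v),
 \qquad
 \Ep\|(A-A_n)v\|^2\le\frac1n\Ep\|G(Z_1)v\|^2\le\frac{\kappa^2}n\langle v,Av\rangle .
\]
Although $u$ is random, we always have $|\langle v,(A-A_n)u\rangle|\le2\|(A-A_n)v\|$. Therefore
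\begin{equation}\label{eq:var}
 \Ep\langle v,V\rangle^2\le\frac Cn\big(\Var_P(f_v)+\langle v,Av\rangle\big).
\end{equation}
Summing over the coordinate vectors gives $\Ep\|V\|^2\le2C\kappa^2/n$. Since $L\le2\|V\|+1/(cn)$, this proves (b).

\textbf{Step III: the Poincar\'e inequality.}
On $\mM_K$ we have $\Var_P(f_v)\le K\langle v,Av\rangle$. The operator $A$ has finite trace, so it has an orthonormal eigenbasis $(v_j)$ with eigenvalues $\Lambda_j\ge0$. By \eqref{eq:var}, $\Ep\langle v_j,V\rangle^2\lesssim\Lambda_j/n$. For any $\lambda>0$,
\[
 2\langle u,V\rangle\le\sum_j(\Lambda_j+\lambda)\langle v_j,u\rangle^2+\sum_j\frac{\langle v_j,V\rangle^2}{\Lambda_j+\lambda}.
\]
The first sum is at most $L+4\lambda$. Substituting in \eqref{eq:V}, moving $L$ to the left and taking expectations, we get
\begin{equation}\label{eq:eff}
 \Ep L\lesssim\lambda+\frac1n+\frac1n\tr\big(A(A+\lambda)^{-1}\big).
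\end{equation}

We compute the trace in the coordinate basis, one block $B_s$ at a time. The operator $A(A+\lambda)^{-1}$ is dominated both by the identity and by $A/\lambda$. We may assume $r\le2$, so that $\min(x,y)\le x^{1-r/2}y^{r/2}$. By \eqref{eq:count} and by \eqref{eq:block} with $k=1$,
\begin{equation}\label{eq:trace}
 \tr\big(A(A+\lambda)^{-1}\big)
 \lesssim\sum_s\min\big\{2^{\alpha\gamma(s)},\lambda^{-1}2^{-(2+\alpha)\gamma(s)}\big\}
 \le\lambda^{-r/2}\sum_s2^{-(r(1+\alpha)-\alpha)\gamma(s)} .
\end{equation}
The last series converges by Lemma \ref{lem:basis}. Taking $\lambda=n^{-2/(2+r)}$ in \eqref{eq:eff} proves (a). \qed

\subsection{Discussion of the minimax rate}
Theorems \ref{thm:lower} and \ref{thm:upper} give the following.

\begin{corollary}\label{cor:rate}
Let $\gamma$ be admissible, and let $\Omega$ contain a box. There is $\epsilon>0$ such that, for every fixed $K$,
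\[
 \Risk(\mM)\asymp\Risk(\Mfin)\asymp n^{-1/2}
 \qquad\text{and}\qquad
 \Risk(\mM_K)\lesssim n^{-2/(2+\alpha)-\epsilon}.
\]
\end{corollary}

Assumption 1 of \cite{PI} does not say whether the Poincar\'e constant is uniform over the model. If it is, the model is $\mM_K$, and the lower half of \cite[Corollary 10]{PI} fails. If it is not, the model is $\Mfin$, and the upper half fails.

The argument for (L) in \cite{PI} uses uniform sources, so it may seem to apply under a fixed Poincar\'e constant. It has two gaps. Its test potentials are not shown to lie in the unit ball of $H^{\gamma+2}$. Its last step also uses $\gamma(s)\le|s|/\alpha$ for $s=(S,\dots,S,0,\dots)$, whereas the definition of $\alpha$ gives the reverse inequality.

\begin{remark}[The range $\alpha>2$]
Theorem 4 of \cite{PI} asserts (L) also for $\alpha>2$, outside the range of the main theorem. There it is false in general. Take an anisotropic $\gamma$ with $a_1\ge1$ and $2<\alpha<\infty$. A frequency $l\in B_s$ has at most $\alpha\gamma(s)$ nonzero entries, each at most $2^{\gamma(s)}$ in size. For $k=2$, the left side of \eqref{eq:block} is therefore $O(\gamma(s)^42^{(2-3\alpha)\gamma(s)})$, which is still summable. So $\kappa$ is finite, and the proof of Theorem \ref{thm:upper}(b) gives $\Risk(\mM)\lesssim n^{-1/2}=o(n^{-2/(2+\alpha)})$.
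\end{remark}

\section{Conclusion}
The lower bound in the main theorem of \cite{PI} follows from one almost invariant measure, and the upper bound from one basic inequality and two variances. The two bounds do not match on a common model, because the rate depends on whether the Poincar\'e constant is bounded. When it is, the formula of \cite{PI} becomes correct, up to a factor $n^{o(1)}$, once the index of $\gamma$ is replaced by the index $\alpha_*$ of $(1+2\alpha)\gamma$. The latter is the smoothness that the model imposes on the potential. The appendix proves this.

\appendix

\section{The sharp exponent under a bounded Poincar\'e constant}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
Let $\gamma$ be admissible, let $\Omega$ contain a box, and let $K\ge60$. With $\alpha_*=\alpha/(1+2\alpha)$,
\[
 \Risk(\mM_K)=n^{-2/(2+\alpha_*)+o(1)} .
\]
\end{theorem}

\subsection{Proof of the upper bound}
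We keep the estimator and notation of Section \ref{sec:upper}. Fix $r\in(\alpha_*,2]$ and put $\lambda=n^{-2/(2+r)}$. We use the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp} in the following form. If $W_1,\dots,W_n$ are independent $D\times D$ matrices with mean $I$ and $0\preceq W_i\preceq RI$, then $\frac1n\sum_iW_i\succeq\frac12I$ with probability at least $1-De^{-n/(8R)}$.

Let $\Pi$ project onto the blocks with $\gamma(s)\le\log_2n$. By \eqref{eq:count} and Lemma \ref{lem:basis}, its rank is $D\lesssim n^{\alpha+1}$, and $\sup_x\|\nabla f_{u-\Pi u}(x)\|\lesssim1/n$. On the range of $\Pi$ take
\[
 W_i=(\Pi A\Pi+\lambda)^{-1/2}(\Pi G(Z_i)\Pi+\lambda)(\Pi A\Pi+\lambda)^{-1/2},\qquad R=1+\kappa^2/\lambda .
\]
Since $n\lambda$ is a positive power of $n$, we have $\Pi A\Pi\preceq2\Pi A_n\Pi+\lambda$ outside an event of probability $O(1/n)$. That event contributes $O(1/n)$ to $\Ep L$, because $L\le4\kappa^2$.

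Let $\Sigma$ be the covariance operator of $\zeta(X_1)$. By \eqref{eq:poincare}, $\Sigma\preceq KA$. Outside the exceptional event, \eqref{eq:basic} and Cauchy--Schwarz give
\[
 L\lesssim\langle u,A_nu\rangle+\lambda
 \lesssim(KL+4\lambda)^{1/2}\|(\Sigma+\lambda)^{-1/2}\xi\|+\lambda .
\]
Hence $L\lesssim\lambda+\|(\Sigma+\lambda)^{-1/2}\xi\|^2$ there. The last term has mean $\frac2n\tr(\Sigma(\Sigma+\lambda)^{-1})$. Repeating \eqref{eq:trace} with $k=0$ bounds this trace by $\lambda^{-r/2}\sum_s2^{-(r(1+2\alpha)-\alpha)\gamma(s)}\lesssim\lambda^{-r/2}$. So $\Ep L\lesssim n^{-2/(2+r)}$. \qed

\subsection{Proof of the lower bound}
We repeat the construction of Section \ref{sec:lower} in many small cells, and connect the cells so that the Poincar\'e constant stays bounded.

Put $b_i=(1+2\alpha)a_i$. In the mixed case let $d=2$ and $r=1/b_1=\alpha_*$. In the anisotropic case fix $d\ge2$ and let $r=\sum_{i\le d}1/b_i$, which tends to $\alpha_*$ as $d\to\infty$. It suffices to prove $\Risk(\mM_{60})\gtrsim n^{-2/(2+r)}$, with a constant that may depend on $d$. Set
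\[
 N=n^{1/(2+r)},\qquad\delta=\delta_0/N,\qquad m_i=\lceil N^{1/b_i}\rceil\quad(i\le d),
\]
except that $m_2=1$ in the mixed case. The constant $\delta_0\le1/4$ is chosen below. Note that $M=\prod_im_i\ge N^r$.

\textbf{The maps.}
Let $H$ and $H'$ be the two halves of $I_2$. Cut $I_1\times H'\times I_3\times\dots\times I_d$ into $M$ congruent cells, with $m_i$ pieces along the $i$th axis. Each cell has width $h=|I_1|/m_1$ along the first axis, and affine coordinates $(t,z)\in[0,1]\times[0,1]^{d-1}$. Fix $g\in C_c^\infty(\frac12,1)$ with $\sup|g''|=1$. Fix $\chi\in C_c^\infty((0,1)^{d-1})$ equal to $1$ on an open set $E$ of volume $1/2$. Let $\phi_j=\delta g(t)\chi(z)$ on the $j$th cell and $\phi_j=0$ elsewhere. For $\omega\in\{0,1\}^M$ put $\phi_\omega=\sum_j\omega_j\phi_j$ and $T_\omega=\Id-\nabla\phi_\omega$.

Fix an integer $R\ge b_d$. For $l\in B_s$ supported on the first $d$ coordinates, we have $2^{s_i}\le2m_i(1+|l_i|/m_i)$. In both cases this gives
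\[
 2^{(1+2\alpha)\gamma(s)}\lesssim N\prod_{i\le d}(1+|l_i|/m_i)^R .
\]
The $\phi_j$ have disjoint supports, and each derivative in $x_i$ costs a factor $O(m_i)$. By Parseval's identity,
\[
 \|\phi_\omega\|_{H^{\gamma+2}}^2\lesssim N^2\sum_{S\subset\{1,\dots,d\}}\Big\|\prod_{i\in S}(m_i^{-1}\partial_i)^R\phi_\omega\Big\|_{L^2([0,1]^d)}^2\lesssim N^2\delta^2=\delta_0^2 .
\]
Choose $\delta_0$ so small that $\|\phi_\omega\|_{H^{\gamma+2}}\le1/(2\pi)$ and, by \eqref{eq:kappa}, $\|\nabla^2\phi_\omega\|\le\min(1-\eta,\frac12)$. Then $T_\omega\in\mF^\gamma$. The entry $\partial_1^2\phi_j$ shows that $\tau=\delta/h^2\le1/2$. In a cell with $\omega_j=1$, at points with $z\in E$, the map $T_\omega$ fixes $z$ and acts on $t$ by the diffeomorphism $\sigma(t)=t-\tau g'(t)$ of $[0,1]$.

\textbf{The source.}
Let $\mu$ be given by Lemma \ref{lem:orbit} for $\sigma$, the uniform law $\nu$ on $[0,1]$, and $\epsilon=\delta\le\tau$. For $0\le k\le1/\tau$ we have $p_k\ge\delta/(4e)$ and $(\sigma^k)'\le(1+\tau)^k\le e$, so $(\sigma^k)_\#\nu\ge\nu/e$. Summing these terms gives
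\begin{equation}\label{eq:density}
 \mu\ge\frac{\delta}{4e^2\tau}\,\nu\ge\frac{h^2}{30}\,\nu .
\end{equation}
Let $W\subset I_1$ be the set where $t\le1/2$. Put $P=\frac13(P_1+P_2+P_3)$, where the first $d$ coordinates are drawn as follows:
\begin{itemize}
\item under $P_1$, the cell is uniform, $t\sim\mu$, and $z$ is uniform on $E$, all independently;
\item under $P_2$, they are uniform on $W\times I_2\times I_3\times\dots\times I_d$;
\item under $P_3$, they are uniform on $I_1\times H\times I_3\times\dots\times I_d$.
\end{itemize}
The remaining coordinates are independent of these and have law $\bigotimes_{i>d}\nu_i$. By Lemma \ref{lem:box}, $P$ is Gaussian-regular.

To check \eqref{eq:poincare}, normalize $f$ by $\int f\,dP_3=0$ and write $\mE_k=\int\|\nabla f\|^2dP_k$. As $P_3$ is a product, $\int f^2dP_3\le\mE_3$.

Take a point of law $P_2$ and resample $x_2$ uniformly on $H$. The new point has law at most $2P_3$. By Cauchy--Schwarz, the mean squared change in $f$ is at most $\mE_2$.

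Take a point of law $P_1$ and resample $t$ uniformly on $[0,\frac12]$. The new point has law at most $4P_2$. The squared change in $f$ is at most $h^2\int_0^1(\partial_1f)^2dt$, which has mean at most $30\mE_1$ by \eqref{eq:density}. Thus
\[
 \int f^2dP_2\le2\mE_2+4\int f^2dP_3,\qquad\int f^2dP_1\le60\mE_1+8\int f^2dP_2 .
\]
Together these give $\Var_P(f)\le\frac13(60\mE_1+18\mE_2+37\mE_3)\le60\int\|\nabla f\|^2dP$.

\textbf{Testing.}
Each $T_\omega$ preserves $P_2$ and $P_3$. It changes $P_1$ only by replacing $\mu$ with $\sigma_\#\mu$ in the cells where $\omega_j=1$. In particular $(P,T_\omega)\in\mM_{60}$. Suppose that $\omega'$ is obtained from $\omega$ by changing $\omega_j$ from $1$ to $0$. Joint convexity of $\KL$, Lemma \ref{lem:orbit} and \eqref{eq:density} give
\[
 n\KL\big((T_\omega)_\#P\,\|\,(T_{\omega'})_\#P\big)\le\frac{4n\delta^2}{3M}\le\frac43\delta_0^2\le\frac14,
 \qquad
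 \int\|\nabla\phi_j\|^2dP\ge\frac{\delta^2}{90M}\int_0^1g'(t)^2dt .
\]
Apply \eqref{eq:lecam} with $U$ the set of points whose first $d$ coordinates lie in the $j$th cell. Averaging over $\omega$ and summing over $j$ gives $\Risk(\mM_{60})\gtrsim\delta^2\asymp n^{-2/(2+r)}$. \qed

\end{document}
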